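\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\ii}{{\rm i}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\claim}[2]{\medskip\noindent{\bf #1.} {\em #2}\medskip}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Many-body quantum chaos without disorder:\\
Wigner--Dyson statistics of a slowly driven spin-1/2 chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Clean spin chains with local interactions are believed to have the level
statistics of random matrix theory (RMT). Kos, Ljubotina and Prosen
[Phys. Rev. X 8, 021062 (2018)] derived two orders of the RMT form factor by
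assuming that the many-body phases are random. Here we prove RMT statistics,
down to the scale of a single level spacing, for an explicit driven chain of
$\ell$ spins 1/2 with no random ingredient. The drive has four
nearest-neighbour steps, one of which is an XXZ chain in a transverse field.
All couplings are independent of $\ell$ and uniform in space, except for four
generic constants at one end. The result concerns slow driving: we let the
range of periods tend to infinity first and $\ell$ afterwards. For all but a
vanishing fraction of periods, the spectrum of the single Floquet operator has
the spacing distributions and the time-integrated form factor of the circular
orthogonal ensemble, before and after the Heisenberg time. The same holds for
Ising chains with generic couplings and a static transverse field, kicked by
on-site fields with arbitrarily weak frozen disorder. We do not estimate how
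long the period has to be.
\end{abstract}

\maketitle

\section{Introduction}

The quantum chaos conjecture \cite{BGS} asserts that one fixed, non-random
system can have the spectral fluctuations of a random matrix. When there is a
chaotic classical limit, periodic orbit theory explains why
\cite{Berry,SR,Muller}. A chain of spins 1/2 has no such limit. Its
Hamiltonian may be specified by a handful of numbers, and still its $N=2^\ell$
levels are found numerically to follow RMT.

Kos, Ljubotina and Prosen \cite{KLP} proposed a mechanism for Floquet operators
$U=Ve^{-\ii H_0}$. They replaced the $N$ eigenphases of $e^{-\ii H_0}$ by
independent uniform variables. For the resulting random phase model (RPM) of a
kicked Ising chain they obtained the first two terms, $2t-2t^2/N$, of the form
factor of the circular orthogonal ensemble (COE). They left open the higher
orders, the justification of the random phases, and the case of strictly local
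interactions.

The expansion has since been carried to second order in all three symmetry
classes, still assuming random phases \cite{KPR}. Without that assumption, the
linear ramp has been derived for random circuits of infinite local dimension
\cite{CDC}, for disordered dual-unitary circuits at fixed time as
$\ell\to\infty$ \cite{BKP}, and for a static clock Hamiltonian \cite{Ipp}.
These results do not determine the level spacing distribution, which depends on
all correlations at times of order $N$. That scale has recently been reached
for random regular graphs \cite{OAI,HHW} and for Anderson models \cite{YY}.
There the number of random variables is comparable to the number of levels.

In this article we reach the scale of the level spacing in a homogeneous,
deterministic, nearest-neighbour chain of spins 1/2. We know of no earlier
proof for such a system. We work at low driving frequency, where COE statistics
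was observed numerically by D'Alessio and Rigol \cite{DR}. The long period plays
the role of the large wave number in quantum graphs \cite{BG}, and as in that
setting it is sent to infinity before the size of the system.

The mechanism has three parts. First, a field on one boundary spin makes the
$2^\ell$ energies of a uniform XXZ chain rationally independent, apart from
their vanishing sum. The RPM then becomes exact on average over the period.
Second, two free-fermion evolutions spread every state of {\em any} given basis
over exponentially many others. We therefore need no information about the
eigenstates of the interacting chain, and in particular no eigenstate
thermalization hypothesis. Third, the same boundary field rules out
approximately conserved functions of the energy. A general criterion for the
RPM, proved in the appendixes, turns these three facts into COE statistics.

\subsection{Spectral statistics of Floquet systems and the random phase model}

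Let $U$ be an $N\times N$ unitary with eigenvalues $e^{\ii\varphi}$. List the
unfolded levels $N\varphi/2\pi+N\ZZ$ in increasing order, with multiplicity, as
$(x_n)_{n\in\ZZ}$. By a {\em statistic} ${\cal S}$ we mean either of
\be
{\cal S}_F(U)=\frac1N\sum_{n=1}^N F(x_{n+1}-x_n,\ldots,x_{n+r}-x_n),\qquad
{\cal S}_\tau(U)=\frac1{N^2}\sum_{1\le t\le\tau N}|\tr U^t|^2 ,
\ee
with fixed $r\ge1$, bounded continuous $F$, and $\tau>0$. The first describes
the joint distribution of consecutive spacings. The second is the
time-integrated form factor studied numerically in Ref.~\cite{KLP}. Both are
continuous in $U$ and unchanged by a global phase. Neither involves an ensemble
average.

The unfolded COE levels converge in law to a simple stationary point process,
called ${\rm Sine}_1$. It is ergodic, since its correlation functions are
quaternion determinants of a decaying kernel \cite{Mehta}. We write
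${\cal S}^{\rm COE}_F$ for the mean of $F$ per level in this process, and
\be
{\cal S}^{\rm COE}_\tau=\int_0^\tau K_{\rm OE}(u)\,{\rm d}u,\qquad
K_{\rm OE}(u)=\begin{cases}2u-u\ln(1+2u),&u\le1,\\[2pt]
2-u\ln\frac{2u+1}{2u-1},&u\ge1.\end{cases}
\ee

Let $V=V^T$ be unitary and put $P_{mn}=|V_{mn}|^2$. We call $V$ {\em flat} and
{\em mixing}, respectively, if
\begin{align}
&P_{mn}\le N^{-c}\quad\text{for all } m,n, \label{flat}\\
&\frac12\sum_{m,n}P_{mn}(f_m-f_n)^2\ge(\ln N)^{-C_0}\sum_nf_n^2
\quad\text{for all real $f$ with }\sum_nf_n=0. \label{mix}
\end{align}

\claim{Proposition 1}{Fix $c,C_0>0$. Let $D$ be diagonal with independent
uniform phases. For every statistic,
${\cal S}(VD)\to{\cal S}^{\rm COE}$ in probability as $N\to\infty$, uniformly
over symmetric unitaries $V$ satisfying \eqref{flat} and \eqref{mix}.}

The role of the spectral gap of $P$ was proposed by Tanner \cite{Tanner} and is
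supported by supersymmetric calculations \cite{GA}. The proposition is proved in
Appendixes A--E. The main text shows that a clean local chain realizes its
hypotheses. Throughout, $C$ denotes constants that do not depend on the system
size and may change from line to line.

\section{Random phases from a homogeneous drive}
\label{main}

Let $X_x,Y_x,Z_x$ be the Pauli operators of an open chain of $\ell\ge3$ spins.
Define
\begin{align}
H_0&=\sum_{x=1}^{\ell-1}\big[J(X_xX_{x+1}+Z_xZ_{x+1})+\Delta Y_xY_{x+1}\big]
+g\sum_{x=1}^\ell X_x+b_1X_1+b_2Z_1,\\
A&=b_3Z_1Y_2+\sum_{x=2}^{\ell-1}Z_xY_{x+1},\qquad
B=b_4X_1+\sum_{x=2}^{\ell}X_x+\sum_{x=1}^{\ell-1}Z_xZ_{x+1}.
\end{align}
We apply $H_0,-A,B,A$ in turn, each for a time $T$, so that the Floquet operator
is
\be
U(T)=V(T)\,e^{-\ii TH_0},\qquad V(T)=e^{-\ii TA}e^{-\ii TB}e^{\ii TA}.
\label{U}
\ee
The matrices $H_0$ and $B$ are real and $A$ is imaginary. Hence $V(T)$ is
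symmetric in any real basis, and the drive is time-reversal invariant.

\claim{Theorem 1}{Let $J,\Delta,g$ be real with $J,g\ne0$. Let
$b_1,\ldots,b_4\in(0,1)$ be algebraically independent over $\QQ(J,\Delta,g)$.
For every statistic and every $\epsilon>0$, the fraction of exceptional periods,
\be
d_\ell=\limsup_{T_0\to\infty}\frac1{T_0}\,{\rm Leb}\big\{T\in[0,T_0]:\,
|{\cal S}(U(T))-{\cal S}^{\rm COE}|>\epsilon\big\},
\label{dens}
\ee
tends to zero as $\ell\to\infty$.}

The hypothesis holds for almost every choice of the four boundary constants. By
the Lindemann--Weierstrass theorem, an explicit example is the Heisenberg chain
$J=\Delta=g=1$ with
$(b_1,\ldots,b_4)=(e^{-1},e^{-\sqrt2},e^{-\sqrt3},e^{-\sqrt5})$.

We fix a real eigenbasis, $H_0\ket n=E_n\ket n$. Conditions \eqref{flat} and
\eqref{mix} will refer to this basis.

\subsection{The free steps}

Introduce the Majorana operators $\gamma_{2x-1}=X_1\cdots X_{x-1}Z_x$ and
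$\gamma_{2x}=X_1\cdots X_{x-1}Y_x$. Then
\be
\begin{gathered}
Z_1=\gamma_1,\qquad X_x=\ii\gamma_{2x-1}\gamma_{2x},\qquad
Z_xZ_{x+1}=\ii\gamma_{2x}\gamma_{2x+1},\\
Z_xY_{x+1}=\ii\gamma_{2x}\gamma_{2x+2},\qquad
Y_xY_{x+1}=-\ii\gamma_{2x-1}\gamma_{2x+2}.
\end{gathered}
\label{JW}
\ee
Thus $B$ is a hopping chain of all $2\ell$ Majoranas, and $A$ is a hopping chain
of the $\ell$ Majoranas of even index. Let ${\sf J}_n(b)$ be the $n\times n$
Jacobi matrix with zero diagonal and off-diagonal entries $(b,1,\ldots,1)$. Its
spectrum is simple and symmetric about zero. A singular value decomposition
gives
\be
A=\sum_{k=1}^{\lfloor\ell/2\rfloor}\varepsilon^A_kA_k,\qquad
B=\sum_{k=1}^{\ell}\varepsilon^B_kB_k,\qquad
B_k=\ii\gamma'_{2k-1}\gamma'_{2k}.
\ee
Here $\varepsilon^A_k$ and $\varepsilon^B_k$ are the positive eigenvalues of
${\sf J}_\ell(b_3)$ and ${\sf J}_{2\ell}(b_4)$. The $\gamma'_j$ arise from the
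$\gamma_j$ by separate orthogonal transformations of the odd and the even
indices. Likewise, the $A_k$ are $\ii$ times products of disjoint pairs from an
orthonormal set of real combinations of the $\gamma_{2x}$. Each of the families
$(A_k)$ and $(B_k)$ consists of commuting Hermitian involutions. The $A_k$ are
imaginary and the $B_k$ are real.

\claim{Lemma 1}{Let $n\ge3$ and $0<b<1$. (i) No nontrivial linear combination of
the positive eigenvalues $\varepsilon_k(b)$ of ${\sf J}_n(b)$ is constant in
$b$. (ii) Every unit eigenvector has $|v_1|\ge b\,n^{-3/2}/C$.}

\pf (i) Let $u_j$ be the characteristic polynomial of the uniform chain of
length $j$. The nonzero eigenvalues are the solutions of $r(\lambda)=b^2$, where
$r=\lambda u_{n-1}/u_{n-2}$. This is an even rational function of degree
$2\lfloor n/2\rfloor$. It has a double pole at infinity and its finite poles are
simple. Its monodromy group is transitive, as for any rational function, and
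commutes with $\lambda\to-\lambda$. A loop around $b^2=\infty$ exchanges one
pair $\pm\varepsilon_k$ and fixes all other solutions. By conjugation, any
single pair can be exchanged in this way. Continuing an identity
$\sum_kc_k\varepsilon_k={\rm const}$ along such a loop gives $c_k=0$.

(ii) We have $|\lambda|\le2$, so $|v_2|,|v_3|\le5|v_1|/b$. For $j\ge3$ the
recursion $v_{j+1}=\lambda v_j-v_{j-1}$ allows at most linear growth. Hence
$|v_j|\le Cj|v_1|/b$. \done

In particular,
\be
Z_1=\sum_k\eta_k\gamma'_{2k-1}\quad\text{with}\quad|\eta_k|\ge\ell^{-3/2}/C .
\label{edge}
\ee

The two families of involutions are also mutually unbiased. Let $\ket s$ be the
joint eigenbasis of the $B_k$, and let $\Pi_r$ be the joint eigenprojectors of
the $A_k$. A nonempty product of distinct $A_k$ is a combination of nonempty
products of distinct $\gamma'_{2j}$. Each of these anticommutes with some $B_j$,
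and so has zero mean in $\ket s$. Expanding $\Pi_r=\prod_k\frac12(1+r_kA_k)$
gives
\be
\bra s\Pi_r\ket s\le2^{-\lfloor\ell/2\rfloor},
\label{unb}
\ee
in fact with equality.

\subsection{One boundary field removes all resonances}

For generic site-dependent local Hamiltonians, the absence of resonances of all
orders was proved in Ref.~\cite{LPC}. Free fermions are treated in
Ref.~\cite{RB}. As in Refs.~\cite{KLW,LPC}, it suffices to find one good point
of parameter space. We vary only two parameters, and find that point at a large
{\em complex} boundary field.

\claim{Lemma 2}{The only integer linear relations among the numbers
$E_n,\varepsilon^A_k,\varepsilon^B_k$ are the multiples of $\sum_nE_n=0$.}

\pf By Lemma 1, a nontrivial integer combination $y$ of the $\varepsilon^B_k$ is
the value at $b_4$ of a nonconstant algebraic function defined over $\QQ$. So
$b_4$ is algebraic over $\QQ(y)$. A relation containing $y$ would make $b_4$
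algebraic over the field generated by the other parameters, which is excluded.
The same argument removes the $\varepsilon^A_k$.

For a nonconstant vector $(c_n)\in\ZZ^N$, consider
\be
{\cal P}=\prod_{\pi\in S_N}\sum_nc_{\pi(n)}E_n .
\label{res}
\ee
It is symmetric in the eigenvalues, so it is a polynomial in $(b_1,b_2)$ over
$\QQ(J,\Delta,g)$. We must show that it is not the zero polynomial.

Let $s^\pm_x=(Z_x\pm\ii X_x)/2$ be the ladder operators of $Y_x$. Choose complex
$b_1,b_2$ such that $b_1X_1+b_2Z_1=z^Ns_1^-$, and let $|z|\to\infty$. Put
$\lambda_x=z^{2^{\ell-x}}$, so that $\lambda_x=\lambda_{x+1}^2$. A similarity
transformation, diagonal in the $Y$ basis, maps $s^\pm_x$ to
$\lambda_x^{\pm1}s^\pm_x$. Since
$X_xX_{x+1}+Z_xZ_{x+1}=2(s^+_xs^-_{x+1}+s^-_xs^+_{x+1})$, it turns the uniform
chain into a hierarchical one:
\be
\lambda_1(-\ii gs_1^++s_1^-)
+\sum_{x=2}^\ell\lambda_x\big(-\ii gs^+_x+2Js^+_{x-1}s^-_x\big)+O(1).
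\ee

We eliminate the spins from left to right. Suppose that the leading term is
$\lambda_x(-\ii gs^+_x+\mu s^-_x)$ with a constant $\mu\ne0$. Its eigenvalues
are $e_x\lambda_x$, where $e_x=\pm\sqrt{-\ii g\mu}$, and its eigenbasis does not
depend on $z$. For $x<\ell$ the remaining terms have norm $O(|\lambda_{x+1}|)$.
By first order perturbation theory for two separated blocks, the matrix is
similar to the direct sum of its two diagonal blocks, each corrected by
$O(|\lambda_{x+1}^2/\lambda_x|)=O(1)$. In these blocks $s^+_x$ is replaced by
its diagonal element $\ii e_x/2g$. After subtracting $e_x\lambda_x$, each block
has the same form as before on one spin fewer, with $\mu=\ii Je_x/g\ne0$. For
$x=\ell$ the remaining terms are $O(1)$.

The $N$ eigenvalues are therefore $p(z)+O(1)$, where $p$ runs over $N$ distinct
polynomials
\be
p(z)=\sum_{x=1}^\ell e_xz^{2^{\ell-x}},\qquad e_x\ne0 .
\ee
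The spectrum depends only on $z^N$. So this set of polynomials is invariant
under $z\to\zeta z$, where $\zeta=e^{2\pi\ii/N}$. As $e_\ell\ne0$, it is a
single orbit $p(\zeta^nz)$, $0\le n<N$. With $c(w)=\sum_{n=0}^{N-1}c_nw^n$ we
get
\be
\sum_nc_n\,p(\zeta^nz)=\sum_xe_x\,c\big(\zeta^{2^{\ell-x}}\big)\,z^{2^{\ell-x}}.
\ee
If this vanishes identically, the integer polynomial $c(w)$ vanishes at a
primitive $2^x$-th root of unity for every $x=1,\ldots,\ell$. It is then
divisible by the product of the corresponding cyclotomic polynomials, which is
$1+w+\cdots+w^{N-1}$. Thus $(c_n)$ would be constant. The same applies to every
rearrangement of $(c_n)$. So every factor in \eqref{res} diverges as
$|z|\to\infty$, and ${\cal P}\not\equiv0$. \done

By the Kronecker--Weyl theorem, the angles $\alpha_k=T\varepsilon^A_k$,
$\beta_k=T\varepsilon^B_k$ and $\theta_n=TE_n$ equidistribute on the subtorus
$\sum_n\theta_n=0$. Adding a common uniform angle to the $\theta_n$ removes this
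constraint and does not change ${\cal S}$. Hence the average over $T$ of a
continuous function of ${\cal S}(U(T))$ equals its expectation for the matrix
$VD$, where
\be
V=We^{-\ii\sum_k\beta_kB_k}W^{-1},\qquad W=e^{-\ii\sum_k\alpha_kA_k},\qquad
D={\rm diag}(e^{-\ii\theta_n}),
\label{Vab}
\ee
and all angles are independent and uniform. For fixed $\alpha,\beta$ this is an
RPM.

\subsection{Flatness in an unknown basis}

\claim{Lemma 3}{Assume \eqref{unb}. For every $R>1$ there is $c>0$ such that, in
any fixed orthonormal basis, the matrix $V$ of \eqref{Vab} violates
\eqref{flat} with probability at most $2(4/R)^\ell$.}

\pf Let $q\ge2$ be an integer, $p=\log_2\binom{2q}q$ and $\rho=2q/p>1$. Kova\v
c \cite[Theorem 1]{Kovac} proved that
\be
\int_0^{2\pi}|u+e^{\ii\vartheta}v|^{2q}\frac{{\rm d}\vartheta}{2\pi}
=\sum_{j=0}^q\binom qj^2|u|^{2q-2j}|v|^{2j}\le(|u|^\rho+|v|^\rho)^p .
\ee
Consider a sum $\Psi=\sum_{r\in\{\pm1\}^n}a_re^{\ii r\cdot\vartheta}$ with
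independent uniform angles. Minkowski's inequality and induction on $n$, as in
Ref.~\cite{DGIM}, give $\E|\Psi|^{2q}\le(\sum_r|a_r|^\rho)^p$. If
$\sum_r|a_r|\le1$ and $\max_r|a_r|\le e^{-c_1\ell}$, this is at most
$e^{-c_1(2q-p)\ell}$. Since $2q-p\to\infty$, we can fix $q$ so that the bound is
below $R^{-2\ell}$. Markov's inequality gives
\be
{\rm Prob}\big(|\Psi|>R^{-\ell/2q}\big)\le R^{-\ell}.
\label{tail}
\ee

Apply this first to
$\bra sW^{-1}\ket n=\sum_r\bra s\Pi_r\ket ne^{\ii r\cdot\alpha}$. The two
conditions on the coefficients follow from Cauchy--Schwarz and \eqref{unb}. So
all $4^\ell$ of these overlaps are exponentially small, except with probability
$(4/R)^\ell$. Fix such an $\alpha$ and apply \eqref{tail} again, with a new $q$,
to $V_{mn}=\sum_s\bra mW\ket s\bra sW^{-1}\ket ne^{-\ii s\cdot\beta}$. \done

\subsection{Mixing from the boundary}

For real $f_n$ with zero sum put $f=\sum_nf_n\ket n\bra n$. Define the seminorm
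$\|O\|_f=\|[f,O]\|_{\rm HS}$, where HS denotes the Hilbert--Schmidt norm. It
obeys
\be
\|OO'\|_f\le\|O\|\,\|O'\|_f+\|O\|_f\|O'\|,\qquad\|H_0\|_f=0 ,
\label{leib}
\ee
and the left side of \eqref{mix} equals $\frac12\|V\|_f^2$. Call an operator $O$
{\em controlled} if $\|O\|_f\le\ell^C\|V\|_f$ for all such $f$.

Let $\sigma$ run over all $4^\ell$ Pauli strings, or over all monomials in a
complete set of Majoranas. The average of $\sigma f\sigma^\dagger$ vanishes, so
$\|f\|_{\rm HS}\le\max_\sigma\|\sigma\|_f$. Thus \eqref{mix} follows once all
$\sigma$ are controlled with a common $C$. This is a quantitative form of the
controllability of a chain from its end \cite{Burgarth}.

The basic tool is a frequency filter. Decompose $H_0$ into eigenoperators of
$O\mapsto VOV^{-1}$. Suppose the eigenphase of one component $O$ is at distance
at least $\delta$ from those of all other components. A smooth bump of width
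$\delta$ on the circle has Fourier coefficients with
$\sum_j|j\hat\phi_j|\le C/\delta$, and it yields
$O=\sum_j\hat\phi_jV^jH_0V^{-j}$. By \eqref{leib},
\be
\|O\|_f\le C\delta^{-1}\|H_0\|\,\|V\|_f .
\label{filter}
\ee

\claim{Lemma 4}{There is $C_0$ such that $V$ in \eqref{Vab} satisfies
\eqref{mix} with probability $1-O(1/\ell)$.}

\pf Put $d_k=W(\gamma'_{2k-1}+\ii\gamma'_{2k})W^{-1}$. Conjugation by $V$
multiplies $d_k$ and $d_k^\dagger$ by the two phases $e^{\pm2\ii\beta_k}$. The
operator $W$ commutes with the Majoranas of odd index. By \eqref{JW} and
\eqref{edge},
\be
H_0=\frac{b_2}2\sum_k\eta_k(d_k+d_k^\dagger)
+(\text{an even polynomial of degree at most 4 in the }d_k,d^\dagger_k).
\ee
So the eigenphases present in $H_0$ are among $2\nu\cdot\beta$, with
$\nu\in\ZZ^\ell$ and $\sum_k|\nu_k|\le4$. Only the first sum contributes to the
signed unit vectors $\nu$.

There are $O(\ell^5)$ pairs consisting of a signed unit vector and a different
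$\nu$. For each pair the difference of eigenphases is uniform on the circle.
With probability $1-O(1/\ell)$ all these differences are at least
$\delta=\ell^{-6}$. Then \eqref{filter}, \eqref{edge} and $\|H_0\|\le C\ell$
show that every $d_k$ and $d^\dagger_k$ is controlled. So are the $2\ell$
Majoranas $W\gamma'_jW^{-1}$ and, by \eqref{leib}, all their monomials. \done

\noindent{\em Proof of Theorem 1.} By equidistribution and Markov's inequality,
$d_\ell\le\E\min(1,|{\cal S}(VD)-{\cal S}^{\rm COE}|/\epsilon)$. By Lemma 3 with
$R=8$ and Lemma 4, the symmetric matrix $V$ is flat and mixing with probability
tending to one. It is independent of $D$. Proposition 1 then gives
$d_\ell\to0$. \done

\section{Kicked Ising model: Local interactions and weak disorder}

The same mechanism applies to the two-body Ising models of Ref.~\cite{KLP} once
a static transverse field is added. Some such term is needed for exactly random
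phases, since the energies of a diagonal two-body Hamiltonian span a rational
vector space of dimension $O(\ell^2)$. In this section let
$U(T)=Ve^{-\ii TH_0}$ with
\be
H_0=\sum_x(J^1_xZ_x+g_xX_x)+\sum_{x<x'}J^2_{x,x'}Z_xZ_{x'},\qquad
V=\prod_xe^{-\ii h_x(\cos\phi_x\,X_x+\sin\phi_x\,Z_x)} .
\ee

\claim{Theorem 2}{Suppose that all couplings are bounded in modulus by a
constant $C$, and that $|g_1|,|J^2_{x,x+1}|\ge1/C$. Suppose that the $3\ell-1$
numbers $J^1_x,g_x,J^2_{x,x+1}$ are algebraically independent over the field
generated by the longer-range couplings, which may vanish. Draw the pairs
$(h_x,\phi_x)\in[0,2\pi)^2$ once, independently, with densities bounded by $C$.
Then $d_\ell$, defined by \eqref{dens}, tends to zero in probability for every
statistic and every $\epsilon>0$.}

Both the chain and the kick may thus lie within any fixed distance of uniform
ones.

\medskip
\pf {\em Resonances.} Regard \eqref{res} as a polynomial in the $3\ell-1$
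generic couplings. Its part of degree $N!$ is the same polynomial for the
nearest-neighbour chain. It suffices to construct one such chain with no
relation other than the trace. We do so by induction, requiring also that the
polarizations $m_n=\bra nZ_\ell\ket n$ be distinct. For $\ell=1$ take $Z_1$.

Given a chain of length $\ell$, add
$u(Z_\ell Z_{\ell+1}+bZ_{\ell+1}+X_{\ell+1})$. The new eigenvalues are analytic
in $u$ and equal $E_n\pm u\sqrt{(b+m_n)^2+1}+O(u^2)$. As functions of $b$ the
square roots have distinct branch points, so they are linearly independent. Fix
$b>1$ at which they are rationally independent. An integer relation valid for
all $u$ has constant $c_{n+}+c_{n-}$ by the zeroth order, and $c_{n+}=c_{n-}$ by
the first. Hence all but countably many small $u$ give no nontrivial relation.
The new polarizations tend to the distinct numbers
$\pm(b+m_n)/\sqrt{(b+m_n)^2+1}$ as $u\to0$. This completes the induction.

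{\em Flatness.} The kick has the form \eqref{Vab} with $A_x=Y_x$, $B_x=X_x$,
$\alpha_x=-\phi_x/2$ and $\beta_x=h_x$, and \eqref{unb} holds. Bounded densities
increase probabilities by at most $C^\ell$. Lemma 3 with large $R$ gives
\eqref{flat} with probability tending to one.

{\em Mixing.} Use the Pauli operators $\tilde X_x=WX_xW^{-1}$, $Y_x$ and
$\tilde Z_x=WZ_xW^{-1}$. With probability $1-O(1/\ell)$ the eigenphases
$2\nu\cdot h$ with $\sum_x|\nu_x|\le2$ are $\ell^{-6}$-separated, and all
$|\cos\phi_x|$ and $|J^1_1\cos\phi_1-g_1\sin\phi_1|$ exceed $\ell^{-2}$. The
filter \eqref{filter} then isolates the four operators
\be
\tfrac14J^2_{x,x+1}\cos\phi_x\cos\phi_{x+1}\,
(\tilde Z_x\pm\ii Y_x)(\tilde Z_{x+1}\pm\ii Y_{x+1}).
\ee
So each product of $\tilde Z_x$ or $Y_x$ with $\tilde Z_{x+1}$ or $Y_{x+1}$ is
controlled. Every Pauli string $\sigma$ that commutes with $\prod_x\tilde X_x$
is, up to a phase, a product of $O(\ell)$ of these, and is controlled too.

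Average $\pm\sigma H_0\sigma$ over these strings, with the sign given by
$\sigma\tilde Z_1\sigma=\pm\tilde Z_1$. The result is controlled by
\eqref{leib}. Only the strings $\tilde Z_1$ and $\tilde Z_1\prod_x\tilde X_x$
can survive the average, and the second does not occur in $H_0$. The result is
therefore $(J^1_1\cos\phi_1-g_1\sin\phi_1)\tilde Z_1$. Thus $\tilde Z_1$ is
controlled, and with it every string. This proves \eqref{mix}.

For each such kick, Kronecker--Weyl and Proposition 1 finish the proof. \done

\section{Conclusion}

At slow driving, the random phase assumption of Ref.~\cite{KLP} can be derived
for strictly local spin-1/2 chains. It leads to the COE spacing distributions
and to the whole integrated form factor. For the drive \eqref{U} no disorder is
involved: seven constants, fixed once, produce COE statistics for most periods
as the chain grows.

Three questions remain. i) Our use of equidistribution gives no useful bound on
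$T$, and says nothing about a period that stays fixed as $\ell\to\infty$.
ii) The free steps in \eqref{U} were designed to make flatness provable. We have
not proved flatness for a single uniform kick applied to a uniform interacting
chain. iii) We control the form factor only after integration over a fraction of
the Heisenberg time, so the onset of the ramp is not determined.

\section*{Appendixes}

The appendixes prove Proposition 1. It suffices to treat an arbitrary sequence
of admissible matrices $V$ with $N\to\infty$. We reveal the phases one at a time
and follow the scattering matrix on the remaining sites. This is the projection
between unitary groups studied in Ref.~\cite{Neretin}.

Several ideas have precedents. Fourth moments of resolvent rows and an inverse
Laplacian are tracked along a Brownian flow in Ref.~\cite{YY}, which credits
them to an OpenAI preprint. The martingale of Schur complements follows Kyng and
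Sachdeva \cite{KS}. The passage from overlaps to Gaussian projections is in the
spirit of Ref.~\cite{DF}. Gaussian amplitudes at sampled sites are used to
enlarge a symmetry group in Ref.~\cite{OAI}, and spectra are recovered from
matrix corners in Ref.~\cite{BO}.

\bigskip
{\bf Appendix A: Closing the sites one by one.--}
Put $L=\ln N$, $M_0=\lceil e^{L^{1/3}}\rceil$ and $M=\lceil e^{L^{2/3}}\rceil$.
Each of $L,M_0,M,N$ eventually exceeds every fixed power of the preceding one.
We write $x\prec y$ for $|x|\le L^Cy$. An event holds {\em with overwhelming
probability} (w.o.p.) if it fails with probability smaller than every power of
$1/N$.

We use Freedman's inequality \cite{Tropp} in the following form. Consider a
martingale of complex numbers, or of Hermitian matrices of size at most $N$,
started at zero. Suppose its increments have norm at most $u$, and its
conditional variances have a sum of norm at most $v$, with $u,v$ deterministic.
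Then w.o.p. its norm is at most
\be
L^2(u+\sqrt v).
\label{fr}
\ee
Union bounds over polynomially many martingales are understood.

Write $D={\rm diag}(\omega_a)$ with $\omega_a=\zeta_a^2$, where the $\zeta_a$
are independent uniform phases. Order the indices, called {\em sites}, uniformly
at random and independently of the phases. At step $k=N,\ldots,0$ the set
$S=S_k$ of the last $k$ sites is {\em open}. The others are {\em closed}, and
their order and phases are known. Let $D_k$ be $D$ with the open entries set to
zero. Define the symmetric matrix $G=G_k=(V^{-1}-D_k)^{-1}$, which exists almost
surely. From $V^{-1}G=1+D_kG$ we obtain
\be
G^\dagger1_SG=1+D_kG+G^\dagger D_k^\dagger .
\label{ward}
\ee
Thus the block $\Sigma=G_{SS}$ is unitary. Let $P_k=(|\Sigma_{ij}|^2)$, and let
$Q_k$ be its restriction to vectors of zero sum. We drop the index $k$ when it
is clear.

The next step, marked by a prime, closes a uniform site $j\in S$ and gives
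\be
G'_{ab}=G_{ab}+\chi G_{aj}G_{jb},\qquad\chi=\frac{\omega_j}{1-\omega_jG_{jj}} .
\label{step}
\ee
If $|G_{jj}|\le\frac12$, then $|\chi|\le2$. Averaging over $\omega_j$ then gives
$\E\chi=\E\chi^2=0$ and $\E|\chi|^2=(1-P_{jj})^{-1}$. Means and variances of
increments below are conditional on the current step.

\claim{Lemma 5}{There is $C_1$ such that w.o.p., for all $M_0\le k\le M^3$,
\be
\max_{a,b}|G_{ab}|+\|Q_k\|\le L^{C_1}k^{-1/2}.
\label{reg}
\ee}

\pf Set $\Lambda=L^{8C_0+4}$, $\rho_k=20\Lambda(N^{-c}+1/k)$ and
$\mu_k=L^6\rho_k$. For $k\ge M_0$, $\mu_k$ is smaller than every power of $1/L$.
Stop at the first step at which one of the bounds
\be
|G_{ab}|^2\le\mu_k,\qquad R_a:=\sum_{i\in S}|G_{ai}|^4\le\rho_k
\label{boot}
\ee
fails. They hold at $k=N$. We show that w.o.p. the stopped process satisfies
them for all $k\ge M_0$, so that it does not stop.

{\em Entries.} The increment in \eqref{step} is centred and bounded by $2\mu_k$.
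Its variance is at most $4\sqrt{R_aR_b}/k\le4\rho_k/k$. By \eqref{fr},
$|G_{ab}|\le N^{-c/2}+CL^2(\mu_k+\sqrt{L\rho_k})<\sqrt{\mu_k}$.

{\em The gap.} For a quadratic form ${\cal L}$, let ${\rm Sc}_S{\cal L}$ be its
Schur complement, obtained by minimizing over the coordinates outside $S$.
Squaring \eqref{step} gives $1-P'={\rm Sc}_{S\setminus j}(1-P)-\Theta_j$, where
\be
\Theta_j=\chi F_j+\bar\chi F_j^\dagger+(|\chi|^2-\E|\chi|^2)\,p_jp_j^T .
\ee
Here $(F_j)_{ab}=\Sigma_{aj}\bar\Sigma_{ab}\Sigma_{jb}$ and $(p_j)_a=P_{aj}$ for
$a,b\in S\setminus j$, and all other entries are zero. The matrix $\Theta_j$ is
centred given $j$, and it annihilates constant vectors.

Since $\Sigma$ is unitary, both $F_jF_j^\dagger$ and $F^\dagger_jF_j$ are at
most $\mu_k\,{\rm diag}(p_j)$. Also $|p_j|^2\le\mu_k$ and
$\|\sum_jp_jp_j^T\|\le4$. So $\|\Theta_j\|\le C\mu_k$, and the variance of
$\Theta_j$ has norm at most $C\mu_k/k$. By \eqref{fr}, the sum ${\cal M}_k$ of
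these increments up to step $k$ has norm at most $L^3\sqrt{\mu_k}$.

Each $\Theta_j$ is supported on the sites that remain open. Induction therefore
gives
\be
1-P_k={\rm Sc}_{S}(1-P_N-{\cal M}_k).
\ee
By \eqref{mix} and monotonicity of the minimum, this lies between the forms
$(1\pm L^{C_0}\|{\cal M}_k\|)\,{\rm Sc}_S(1-P_N)$. On a vector $y$ of zero sum
supported in $S$, the inverse of ${\rm Sc}_S(1-P_N)$ has the quadratic form
\be
\langle y,(1-Q_N)^{-1}y\rangle=|y|^2+\langle y,(1-Q_N)^{-1}P_Ny\rangle
=|y|^2\big(1+O(L^{C_0}\|P_N1_S\|)\big).
\ee

To bound $\|P_N1_S\|$, generate the order from independent uniform labels. Then
w.o.p. $S$ lies in a set that contains each site independently with probability
$\min(1,2k/N)$. Apply \eqref{fr} to the centred sum of $P_N\ket a\bra aP_N$ over
this set. The terms have norm at most $N^{-c}$, and we get
$\|P_N1_S\|^2\le C(k/N+L^4N^{-c})$. Altogether
\be
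\|Q_k\|\le CL^{C_0}\big(\sqrt{k/N}+L^3\sqrt{\mu_k}\big),
\label{Qb}
\ee
which is trivial when the right side exceeds one. In particular
$\|Q_k\|\le\frac18$ for $M_0\le k\le k_*=NL^{-2C_0-1}$.

{\em Fourth moments.} Fix $a$ and put $w_i=G_{ai}$ and $y_i=|w_i|^2$ for
$i\in S$. By \eqref{ward}, $\sum_iy_i=1+o(1)$. Expanding
$|w_i+\chi w_j\Sigma_{ji}|^4$ gives
\be
R'_a-R_a=4\re\big[\chi w_j(\Sigma u)_j\big]+O(\mu_ky_j),\qquad
u_i=y_i\bar w_i .
\ee
Here $|u|\le\mu_k$. So the increment is $O(\mu_k^{3/2})$, with variance
$O(\mu_k^3/k)$. Keeping the quadratic terms in the mean, and using
$\sum_{i,j}P_{ij}|w_i||w_j|^3\le R_a$ for the cubic ones, we find
\be
k\,\E(R'_a-R_a)\le-R_a+(4+o(1))\langle y,Py\rangle+C\sqrt{\mu_k}R_a
\le\big(4\|Q_k\|-1+o(1)\big)R_a+\frac5k .
\ee
The coefficient of $R_a$ is at most 4, and it is negative for $k\le k_*$. The
total amplification is at most $\prod_{k>k_*}(1+4/k)\le2\Lambda$. Iterate, and
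apply \eqref{fr} to the centred increments with these deterministic weights.
This gives $R_a\le2\Lambda(N^{-c}+5/k+CL^3\mu_k^{3/2})<\rho_k$.

So \eqref{boot} and \eqref{Qb} hold w.o.p. down to $M_0$. For $k\le M^3$ they
imply \eqref{reg}. \done

Call a step {\em regular} if \eqref{reg} holds. In Appendixes B and C all
martingales are stopped at the first irregular step after their start. At that
step the entries of $G$ are still bounded by one, by \eqref{step}.

\bigskip
{\bf Appendix B: Gaussian overlaps at the intermediate scale.--}
Define the row vectors $w_a=\zeta_aG_{aS}\in\mathbb C^S$. For closed $a,b$,
Eqs.~\eqref{ward} and \eqref{step} give
\be
O_{ab}:=\langle w_a,w_b\rangle=\delta_{ab}+2\re(\zeta_a\zeta_bG_{ab}),\qquad
O'_{ab}-O_{ab}=2\re[\chi\,w_a(j)w_b(j)].
\label{ov}
\ee
The overlaps are real. So the real span of these rows is a Euclidean space of
dimension at most $k$. All rows evolve by the same linear map,
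\be
x'_i=x_i+\chi x_j\Sigma_{ji},\qquad i\in S\setminus j .
\label{lin}
\ee

\claim{Lemma 6}{Fix $m$ and a homogeneous polynomial $p$ of degree $n\ge1$ in
the entries of an $m\times m$ matrix. Take distinct sites
$a_1,\ldots,a_m,b_1,\ldots,b_m$. Let ${\cal R}$ be the event that they are
closed at step $M^3$ and that all steps in $[M,M^3]$ are regular. At step $M$
the matrix $O=(O_{a_rb_s})$ satisfies
\be
\E[p(O)1_{\cal R}]-(2/M)^{n/2}\,\E p(\xi)\prec M^{-(n+1)/2},
\ee
uniformly in the sites, where $\xi$ has independent real standard Gaussian
entries.}

\pf For four of these sites, not necessarily distinct, put
$\Gamma=\sum_{i\in S}(w_aw_b\bar w_c\bar w_d)(i)$ and
$\theta=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$. At a regular step,
\eqref{lin} splits $\Gamma'-\Gamma$ into four parts.

The removed term $i=j$ is $\prec k^{-2}$ and has mean $-\Gamma/k$.

The terms linear in $\chi$ or $\bar\chi$ are centred. Up to an error
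$\prec k^{-5/2}$, each has the form $\chi w(j)(\Sigma u)_j$ or its conjugate,
with $|u|\prec1/k$. They are $\prec k^{-3/2}$, and by unitarity their variance
is $\prec k^{-4}$.

The quadratic terms are $\prec k^{-2}$. Only the four containing $|\chi|^2$ have
a nonzero mean. A typical mean is
$k^{-1}\sum_{i,j}(w_a\bar w_c)(j)P_{ji}(w_b\bar w_d)(i)$, up to an error
$\prec k^{-3}$. By \eqref{reg} this equals $k^{-2}O_{ac}O_{bd}$, and hence
$k^{-2}\delta_{ac}\delta_{bd}$, up to an error $\prec k^{-5/2}$.

The terms of higher order are $\prec k^{-5/2}$.

Therefore $\E\Gamma'-(1-1/k)\Gamma-2\theta/k^2\prec k^{-5/2}$. It follows that
$(\Gamma-\theta/k)/k$ has drift $\prec k^{-7/2}$. Its centred increments are
$\prec k^{-5/2}$ with variance $\prec k^{-6}$, and at step $M^3$ it is
$\prec M^{-6}$. By \eqref{fr}, w.o.p.
\be
\Gamma-\theta/k\prec k^{-3/2}\qquad(M\le k\le M^2).
\ee
Stop also when this bound fails for some quadruple.

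By \eqref{ov}, the increments of the entries of $O$ are now centred and
$\prec1/k$. Their covariance matrix is $2k^{-2}$ times the identity, up to an
error $\prec k^{-5/2}$. Put $p_k(y)=\E p(y+\sqrt{2/M-2/k}\,\xi)$. For
$y\prec M^{-1/2}$, its derivatives of order $r$ are $\prec M^{-(n-r)/2}$. In
Taylor's formula for one step of $p_k(O)$, the leading second order term cancels
the change of $p_k$ with $k$. The remaining drift is
$\prec k^{-5/2}M^{-(n-2)/2}$. Its sum over $k>M$ is $\prec M^{-(n+1)/2}$.

At $k=M^2$ we have $O\prec1/M$, so $p_k(O)=(2/M)^{n/2}\E p(\xi)$ within the same
error. Finally $p_M=p$, and the excluded events have probability $O(M^3/N)$,
which is smaller than every power of $1/M$. \done

\bigskip
{\bf Appendix C: Gaussian rows at the final scale.--}
Let ${\cal C}$ be the set of the $N-M$ sites closed at step $M$. For $k\le M$
define
\be
\kappa_n^{(k)}=\frac1{|{\cal C}|}\sum_{a\in{\cal C}}w_a^{\otimes n}
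-\E_\xi\,{\sf g}^{\otimes n},\qquad
{\sf g}=\frac1{\sqrt{|{\cal C}|}}\sum_{a\in{\cal C}}\xi_aw_a ,
\label{kap}
\ee
with independent real standard Gaussians $\xi_a$. This tensor compares the
moments of a uniformly sampled row with those of the centred Gaussian vector
that has the same second moments.

\claim{Lemma 7}{For all fixed $n$ and $C$, $M_0^C|\kappa^{(M_0)}_n|\to0$ in
probability.}

\pf Expand the Gaussian term by Wick's theorem. Then $|\kappa_n|^2$ becomes the
average of $p((O_{a_rb_s}))$ over independent uniform samples
$a_1,\ldots,a_{n+1},b_1,\ldots,b_{n+1}$ from ${\cal C}$. Here $p$ is a universal
homogeneous polynomial of degree $n$.

The same identity holds for any distribution of vectors with finite moments in a
real Euclidean space. Apply it to the centred Gaussian of covariance
$d^{-1/2}$ times the identity in $\mathbb R^d$. The tensor vanishes, and the
overlaps converge with all moments to independent standard Gaussians as
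$d\to\infty$. Hence $\E p(\xi)=0$.

Tuples with a repeated site, or with a site in $S_{M^3}$, form a fraction
$O(M^3/N)$ of all tuples. Lemma 6 therefore gives
\be
\E\big[|\kappa^{(M)}_n|^2;\ \text{all steps in $[M,M^3]$ regular}\big]
\prec M^{-(n+1)/2}.
\label{k1}
\ee

Now condition on the process up to step $M$. The maps \eqref{lin} from $M$ to
$M_0$ compose to $x\mapsto x{\cal T}$, with an $M\times M_0$ matrix ${\cal T}$.
Row $i$ of ${\cal T}$ is a coordinate vector if $i$ remains open, and equals
$\omega_iG_{iS}$ at step $M_0$ otherwise. Let ${\cal R}'$ be the event that all
steps in $[M_0,M]$ are regular. On ${\cal R}'$ the entries of ${\cal T}$ are
bounded by one.

We claim that, for each fixed $x$ with $\max_i|x_i|\le1$, w.o.p.
\be
|x{\cal T}|^2\,1_{{\cal R}'}\le2M .
\label{iso}
\ee
Indeed, \eqref{lin} and unitarity give
$|x'|^2-|x|^2=2\re[\chi x_j(\Sigma\bar x)_j]$. Stop when $|x|^2>2M$ or
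$\max_i|x_i|^2>Mk^{-1/2}$. Until then each open coordinate is a martingale, with
increments $\prec\sqrt Mk^{-3/4}$ and variance $\prec M/k^2$. So
$x_i\prec\sqrt{M/k}$, well below the second threshold. The increments of $|x|^2$
are centred and $O(Mk^{-1/4})$, with variance $O(M^2k^{-3/2})$. So $|x|^2$
changes by $\prec MM_0^{-1/4}$, which is $o(M)$. This proves \eqref{iso}.

Put ${\cal G}={\cal T}{\cal T}^\dagger1_{{\cal R}'}$, and let a tilde denote a
conditionally independent copy. Apply \eqref{iso} to the $M_0$ rows of
$\tilde{\cal T}^\dagger$. It gives $\tr{\cal G}\tilde{\cal G}\le2M_0M$ w.o.p.,
while $\tr{\cal G}\tilde{\cal G}\le M_0^2M^2$ always. Consequently
\be
\|\E\,{\cal G}^{\otimes n}\|^2\le\|\E\,{\cal G}^{\otimes n}\|^2_{\rm HS}
=\E(\tr{\cal G}\tilde{\cal G})^n\le(3M_0M)^n .
\ee
Since $\kappa_n^{(M_0)}=\kappa_n^{(M)}{\cal T}^{\otimes n}$, this and \eqref{k1}
yield
\be
\E\big[|\kappa^{(M_0)}_n|^2;\ \text{all steps in $[M_0,M^3]$ regular}\big]
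\prec M_0^{n/2}M^{-1/2}.
\ee
The right side is smaller than every power of $1/M_0$. \done

\bigskip
{\bf Appendix D: Identification of the level process.--}
Let $\zeta={\rm diag}(\zeta_a)$. The matrix $VD$ is similar to the symmetric
unitary $\zeta V\zeta=e^{\ii\Phi}$, where $\Phi$ is real symmetric. Put
${\cal H}=\cot(\Phi/2)$, so that
\be
\ii{\cal H}=\frac{1+\zeta V\zeta}{1-\zeta V\zeta}=1+2\zeta G_0\zeta .
\label{cay}
\ee
An unfolded level $x$ of order one corresponds to an eigenvalue
$1/(\pi x)+o(1)$ of ${\cal H}/N$. To prove that the levels converge to
${\rm Sine}_1$, it thus suffices to identify the joint limit of any fixed number
of the largest and smallest eigenvalues of ${\cal H}/N$.

{\em Tightness.} The law of $VD$ is invariant under a global phase. So the
levels have unit intensity. With probability at least $1-2\epsilon$ none lies in
$[-\epsilon,\epsilon]$, and the others contribute $O(1/\epsilon)$ to the mean of
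$\tr({\cal H}/N)^2$. Hence $\tr({\cal H}/N)^2$ is tight.

Next, $\psi(z)=N^{-1}\tr[(1+zVD)/(1-zVD)]$ has positive real part in the unit
disc, and $\psi(0)=1$. For $u>0$ the mean of $e^{-u\psi}$ over the circle is
therefore $e^{-u}$. By phase invariance, $\tr{\cal H}/N$ is a standard Cauchy
variable, and is tight as well.

{\em Reduction to the rows.} At step $M_0$ put
${\cal X}=(D_{SS}^{-1}-\Sigma)^{-1}$. By phase invariance of $D_{SS}\Sigma$, we
have $\|{\cal X}\|\le M_0^2$ with probability $1-O(1/M_0)$. The resolvent
identity reads $G_0=G+G_{\cdot S}{\cal X}G_{S\cdot}$. With \eqref{cay} and
\eqref{reg} it gives, for all $a,b$,
\be
{\cal H}_{ab}-{\cal B}(w_a,w_b)\prec M_0^{-1/2},\qquad
{\cal B}(w,w')=2\,{\rm Im}(w{\cal X}w'^T).
\label{HB}
\ee
Also $|w_a|^2\le2$ by \eqref{ward}, so all entries of ${\cal H}$ are $O(M_0^2)$.

Let $\lambda_j$ be the eigenvalues of the real symmetric matrix
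$|{\cal C}|^{-1}({\cal B}(w_a,w_b))_{a,b\in{\cal C}}$, padded with zeros to size
$N$. Only $M$ rows and columns were omitted. So this matrix differs from
${\cal H}/N$ by $o(1)$ in probability, both in Hilbert--Schmidt norm and in
trace. Its ordered eigenvalues approximate those of ${\cal H}/N$, and
$\sum_j\lambda_j^2+|\sum_j\lambda_j|$ is tight.

{\em Corners are asymptotically rotation invariant.} Fix $m$, sample
$a_1,\ldots,a_m$ independently and uniformly from ${\cal C}$, and put
${\cal H}_m=({\cal H}_{a_ra_s})$. Condition on the order and on all phases. In
${\cal B}(w_{a_r},w_{a_s})$, replace the sampled rows by independent copies of
the vector ${\sf g}$ of \eqref{kap}. The resulting matrix has the law of
\be
\Xi_m=\sum_j\lambda_j\,\xi_j\xi_j^T ,
\ee
with independent standard Gaussian vectors $\xi_j\in\mathbb R^m$.

A joint moment of the entries is a contraction of the moment tensors of the rows
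with copies of the real bilinear form ${\cal B}$. For a moment of degree $d$,
the replacement changes it by at most $M_0^C\max_{n\le2d}|\kappa_n^{(M_0)}|$.
This tends to zero in probability by Lemma 7. When
$\sum\lambda_j^2+|\sum\lambda_j|\le R$, the entries of $\Xi_m$ have exponential
tails with constants depending only on $R$. Their laws are then tight, and every
limit is determined by its moments. With \eqref{HB}, we conclude that
${\cal H}_m$ and $\Xi_m$ have the same limit laws along subsequences. These laws
are invariant under conjugation by $O(m)$.

{\em Corners are COE.} The sampled sites are distinct with probability tending
to one, and their set $I$ is independent of the phases. Let $\Sigma_I$ be the
unitary block obtained by leaving exactly the sites of $I$ open. It does not
depend on the phases $\zeta_I$ at these sites. The resolvent identity gives
$(G_0)_{II}=(\Sigma_I^{-1}-D_{II})^{-1}$. Hence
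\be
\ii{\cal H}_m=\frac{1+{\cal U}}{1-{\cal U}},\qquad
{\cal U}=\zeta_I\Sigma_I\zeta_I .
\ee
The law of the symmetric unitary ${\cal U}$ is exactly invariant under
${\cal U}\to\Omega\,{\cal U}\Omega^T$ for diagonal unitary $\Omega$. By the
previous paragraph, every limit law is also invariant for $\Omega\in O(m)$.
These two groups generate $U(m)$, which acts transitively on symmetric
unitaries. Its only invariant law is the COE. Thus, for each $m$, $\Xi_m$
converges in law to $\cot(\Phi_m/2)$, where $e^{\ii\Phi_m}$ is a COE matrix of
size $m$.

{\em Large corners determine the spectrum.} As $m\to\infty$, the extreme
eigenvalues of $\Xi_m/m$ approach the extreme $\lambda_j$ in probability,
uniformly under the bound $R$ above. To see this, split the sum at
$|\lambda_j|=\epsilon$. There are at most $R/\epsilon^2$ large terms, and their
vectors $\xi_j/\sqrt m$ become orthonormal. The remainder $\Xi'$ satisfies
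\be
\E\,\tr(\Xi'/m)^4=\sum_{|\lambda_j|\le\epsilon}\lambda_j^4+O_{R,\epsilon}(1/m)
\le R\epsilon^2+O_{R,\epsilon}(1/m),
\ee
where the first term comes from four distinct matrix indices. Weyl's inequality
proves the assertion.

Let first $N\to\infty$ and then $m\to\infty$. The extreme eigenvalues of
${\cal H}/N$ thus have the same joint limit as those of $\cot(\Phi_m/2)/m$. So
the unfolded levels of $VD$ converge in law to ${\rm Sine}_1$.

\bigskip
{\bf Appendix E: Self-averaging and the form factor.--}
We first bound the moments of level counts, by the argument of Ref.~\cite{CGK}.
Let $n_I$ count the eigenvalues of $U=VD$ in an arc $I$ of unfolded length $s$.
For $t\ge1$, $(U^t)_{aa}$ is a polynomial in $\omega_a$ without constant term.
Hence the average of $\bra a1_I(U)\ket a$ over $\omega_a$ is $s/N$.

Resampling $\omega_a$ is a perturbation of rank one. The new count $n_I^{(a)}$
is therefore at least $n_I-1$, and it is independent of $\omega_a$. With $(n)_r$
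the falling factorial,
\be
\E(n_I)_{r+1}\le\sum_a\E\big[\bra a1_I(U)\ket a\,(n_I^{(a)})_r\big]
=s\,\E(n_I)_r ,
\ee
so that $\E(n_I)_r\le s^r$.

Consider a mean per level, $\bar Y=N^{-1}\sum_{n=1}^NY_n$. Here $Y_n$ is either
$F(x_{n+1}-x_n,\ldots,x_{n+r}-x_n)$, or $\sum_{n'\in\ZZ}\hat\phi(x_{n'}-x_n)$
with $\hat\phi$ a Schwartz function. Let $\bar Y^{\rm COE}$ be the corresponding
mean for ${\rm Sine}_1$. For every $s>0$, $\bar Y$ is the average of
$s^{-1}\sum_{x_n\in[y,y+s)}Y_n$ over $y\in[0,N)$. By stationarity,
\be
\E|\bar Y-\bar Y^{\rm COE}|\le
\E\Big|\frac1s\sum_{x_n\in[0,s)}Y_n-\bar Y^{\rm COE}\Big| .
\ee
As $N\to\infty$, the right side converges to its value for ${\rm Sine}_1$. This
follows from Appendix D, because the moment bounds give uniform integrability
and control the tails of $\hat\phi$. The limit tends to zero as $s\to\infty$, by
ergodicity. This proves Proposition 1 for ${\cal S}_F$.

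For the form factor, take $\phi$ smooth with compact support and
$\hat\phi(x)=\int\phi(u)e^{-2\pi\ii ux}{\rm d}u$. Poisson summation and the pair
correlation of ${\rm Sine}_1$ \cite{Mehta} give, in probability,
\be
\frac1{N^2}\sum_{t\in\ZZ}\phi\Big(\frac tN\Big)|\tr U^t|^2
=\frac1N\sum_{n=1}^N\sum_{n'\in\ZZ}\hat\phi(x_{n'}-x_n)
\ \longrightarrow\ \phi(0)+\int\phi(u)K_{\rm OE}(|u|)\,{\rm d}u .
\ee
The term $t=0$ on the left is exactly $\phi(0)$, and we remove it from both
sides. The remaining weights are nonnegative. Approximating the indicator of
$[0,\tau]$ from above and below then gives
${\cal S}_\tau\to{\cal S}^{\rm COE}_\tau$. This completes the proof of
Proposition 1. \done

\end{document}
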